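# Graph-based change-point detection for locally dependent data: the null limit and a sharp threshold for the block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2019) introduced circular block permutation (CBP) to calibrate the graph-based scan statistic for locally dependent observations. The limit theorem in that paper concerns the resampling distribution at a fixed block size $L$, and leaves open the distribution of the statistic computed from the data. We derive both distributions, for the whole scan process and for growing $L$. The sample space is arbitrary and may change with the length $n$ of the sequence. The main requirement is that deleting one observation changes few edges of the graph. After a simple recentering, the observed process has the same Gaussian approximation as the resampled one, which gives an asymptotically exact test. For the original test we find a sharp threshold. Over finitely dependent sequences with a bounded deletion effect, and among block sizes $L=o(n)$, the test is always asymptotically exact if and only if $L/\sqrt n\to\infty$. When $L=o(\sqrt n)$, its type I error can tend to one.

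## 1. Introduction

Graph-based methods test for a change in a sequence $\mathbf y_1,\dots,\mathbf y_n$ using only a similarity graph on the observations (Friedman and Rafsky, 1979; Chen and Zhang, 2015). They therefore apply to high-dimensional vectors, networks and other objects. Such data are often serially dependent, and ordinary permutation then no longer reproduces the null distribution. Chen (2019) proposed to permute blocks of length $L$ instead. The main theorem of that paper, Theorem 5.1, asserts that the resampled process has Gaussian finite-dimensional limits when $L$ is fixed. Control of the type I error is supported there by simulation.

Permutation limit theory has advanced considerably since then. Zhu and Chen (2021) weakened the conditions on the graph, Chu and Chen (2023) proved tightness, and Athreya et al. (2026) studied moment criteria for normality. Janson (2023) and Wu et al. (2026) obtained functional limits through martingales. In these results the labels are assigned to the nodes at random, which describes the null distribution when the observations are exchangeable.

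Less is known under dependence. Kirch (2007) justified block permutation for a change in a univariate mean. The recent preprint arXiv:2612.23958 treats a Hamiltonian path test by passing to nearly independent subsequences. Limit theorems for geometric graphs, with independent or dependent points, rest on spatial stabilization (Kesten and Lee, 1996; Penrose and Yukich, 2001; Błaszczyszyn, Yogeshwaran and Yukich, 2019), which a general sample space does not offer. To our knowledge, none of these results determines whether the CBP test has its nominal level.

In this work we extend the Gaussian limit in three ways. The block size may grow, the approximation holds in the supremum norm over all candidate change-points, and it holds under the actual law of the dependent data as well as under CBP. The last extension shows that the CBP variance is correct over a very wide range of $L$, whereas the CBP mean can be wrong unless $L\gg\sqrt n$.

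The proof removes short gaps from the sequence at successively finer scales. Cantor-type blocking of this kind was used for sums by Merlevède, Peligrad and Rio (2011). The new difficulty is that each removal rewires the graph, possibly far from the gap. We show that the rewired edges are spread out in time, so that their effects are summable over the scales.

Section 2 reviews CBP, and Section 3 gives our conditions. Section 4 states the limit theorem, and Section 5 its consequences for the type I error. Section 6 discusses the choice of $L$ and the scope of the results. Proofs are in the Appendix.

## 2. A brief review of Chen (2019)

Let $G$ be a graph on $[n]=\{1,\dots,n\}$, and let $R_G(t)$ count the edges between $\{1,\dots,t\}$ and its complement. Fix $\epsilon\in(0,1/2)$ and write
$$\mathcal T=\{t:\epsilon n\le t\le(1-\epsilon)n\},\qquad w=t/n,\qquad \kappa(w)=2w(1-w).$$

We assume $n=mL$. CBP places the observations on a circle, cuts the circle into $m$ blocks at a uniform offset $\omega\in\{0,\dots,L-1\}$, and arranges the blocks in uniformly random order. The test rejects for large values of $\max_{\mathcal T}Z(t)$, where
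$$Z(t)=\frac{\mathsf E_{\rm CBP}R_G(t)-R_G(t)}{\sqrt{\mathsf{Var}_{\rm CBP}R_G(t)}},\qquad 0/0=0 .$$

For a partition $\mathcal P$ with $K$ classes, put
$$\mu_{\mathcal P}(G)=\frac K{K-1}\,\#\{\text{edges of $G$ joining different classes}\}.$$
Let $\mu(\omega)$ be this quantity for the blocking with offset $\omega$. With $\delta_{ij}=\min(|i-j|,n-|i-j|)$, its average over $\omega$ is
$$\mu_L=\frac m{m-1}\sum_{(i,j)\in G}\min(\delta_{ij}/L,1).$$
When $L$ divides $t$, we have $\mathsf E_{\rm CBP}R_G(t)=\kappa(w)\mu_L$.

**Remark 2.1.** For fixed $L$, the random offset can destroy normality. Take $L=2$ and $G=\{(2i-1,2i):i\le n/2\}$, which satisfies Conditions 1 and 3 of Chen (2019). For even $t$, one offset gives $R_G(t)=0$ and the other gives $\kappa(w)n/2+O_P(\sqrt n)$. So $Z(t)$ converges to a random sign, and Theorem 5.1 of that paper needs a further assumption on the variation of $\mu(\omega)$. In our setting we prove that this variation is negligible.

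## 3. A stability framework for locally dependent data

### 3.1. Conditions

The observations take values in a Polish space. For $S\subset[n]$, let $G(S)$ be the simple graph on $S$ built from $(\mathbf y_i)_{i\in S}$, and let $G=G([n])$. The rule that builds the graph is measurable and does not use the time labels: relabeling the observations only relabels the graph. The space, the law, the rule, and the numbers $r,\Delta,h$ below may all depend on $n$.

Let $\beta(r)$ be the supremum over $t$ of the total variation distance between the joint law of $((\mathbf y_i)_{i\le t},(\mathbf y_i)_{i>t+r})$ and the product of its two marginals. We write $\|\cdot\|_p$ for the $L^p$ norm.

**Condition 1.** The sequence is strictly stationary, and $\beta(r)\le n^{-13}$ for an integer $r\ge1$.

**Condition 2.** There is $\Delta\ge1$, with $\Gamma:=r\Delta=n^{o(1)}$, such that
$$\big\|\,|G(S)\,\triangle\,G(S\setminus\{i\})|\,\big\|_4\le\Delta\qquad\text{for all } i\in S\subset[n].$$

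**Condition 3.** For some $h$ with $h/\Gamma^{18}\to\infty$,
$$\liminf_n\, n^{-1}\,\mathsf E\,\#\{(i,j)\in G:|i-j|>h\}>0 .$$

In Condition 1 one can take $r$ bounded for finitely dependent data, and $r=O(\log n)$ under geometric mixing. Condition 3 excludes graphs that join only neighbors in time.

Condition 2 cannot be replaced by a degree bound for general rules. If $\mathbf y_i=(\xi_i,\xi_{i+1})$ with i.i.d. continuous $\xi_i$, then the time order can be read from the unordered sample. A rule could then return a matching with long edges and $R_G(n/2)=0$.

### 3.2. Common similarity graphs

For the undirected $k$-nearest neighbor graph ($k$-NNG) and the union of $k$ successive minimum spanning forests ($k$-MST), degree bounds do suffice.

**Proposition 3.1.** *Let $k$ be fixed, and let $G$ be the $k$-NNG or the $k$-MST for a symmetric dissimilarity $\rho$ with almost surely no ties. Assume Condition 1.*

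*(a) Deleting a node changes at most twice as many edges as its degree.*

*(b) One can take $\Delta$ bounded in each of the following cases:*

- *$\rho$ is the Euclidean distance in a fixed dimension;*
- *$G$ is the $k$-NNG, $\beta(r)=0$ for a fixed $r$, and the law of $\rho(x,\mathbf y_1)$ is continuous and the same for every $x$.*

*(c) Under Condition 2, Condition 3 holds if $k>2r$. It also holds if the pairs $(\mathbf y_i,\mathbf y_j)$, $i\ne j$, have densities with respect to the product of their marginals that are uniformly bounded in $L^2$.*

The Gaussian autoregression simulated in Chen (2019) is geometrically mixing in fixed dimension (Mokkadem, 1988) and has such densities. It therefore satisfies all three conditions for both graphs. The next example has growing dimension.

**Example 3.2.** Let $\mathbf y_i$ be the direction of $\varepsilon_i+\theta\varepsilon_{i-1}$, where the $\varepsilon_i$ are independent $N(0,I_d)$ and $\theta>0$ is fixed. The 3-NNG on the sphere satisfies Conditions 1–3 with $\Gamma$ bounded uniformly in $d\ge2$.

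Suppose $d/\log n\to\infty$. By Gaussian concentration, inner products converge uniformly in probability to $\theta/(1+\theta^2)$ at lag one and to zero at larger lags. So all consecutive pairs are edges, with probability tending to one.

## 4. Asymptotic property of the process

Let $\mathcal P_K$ be the partition of $[n]$ into the intervals $(\lfloor(a-1)n/K\rfloor,\lfloor an/K\rfloor]$, $a=1,\dots,K$. Define the recentered statistic
$$\tilde Z(t)=\frac{\kappa(w)\hat\mu-R_G(t)}{\sqrt{\mathsf{Var}_{\rm CBP}R_G(t)}},\qquad \hat\mu=\mu_{\mathcal P_K}(G)\ \text{ with }K=\lfloor n^{1/3}\rfloor .$$

Let $\mathbb B$ and $\mathbb V$ be independent, continuous, centered Gaussian processes on $[0,1]$, with covariances $x\wedge x'-xx'$ and $(x\wedge x'-xx')^2$ respectively. For $\sigma>0$ and $\tau\ge0$, put
$$v(w)^2=4\sigma^2w^2(1-w)^2+\tau^2(1-2w)^2w(1-w),$$
$$Z^\star(t)=\frac{2\sigma\mathbb V(w)+\tau(2w-1)\mathbb B(w)}{v(w)} .$$

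We write $\mathcal L$ for an unconditional law and $\mathcal L_{\rm CBP}$ for the law under CBP given the data. The distance $d_{\rm BL}$ is the bounded Lipschitz distance on $\mathbb R^{\mathcal T}$ with the maximum norm.

**Theorem 4.1.** *Assume Conditions 1–3, $L/\Gamma^{18}\to\infty$ and $L/n\to0$. There are deterministic $\sigma=\sigma_n$ and $\tau=\tau_n$, with $\liminf\sigma_n>0$, such that the following hold.*

*(i) Uniformly on $\mathcal T$,*
$$\mathsf E_{\rm CBP}R_G(t)=\kappa(w)\mu_L+o_P(\sqrt n\,v(w)),\qquad \mathsf{Var}_{\rm CBP}R_G(t)=n\,v(w)^2(1+o_P(1)).$$

*(ii) $d_{\rm BL}(\mathcal L_{\rm CBP}(Z),\mathcal L(Z^\star))\to0$ in probability.*

*(iii) For the observed sequence, $d_{\rm BL}(\mathcal L(\tilde Z),\mathcal L(Z^\star))\to0$.*

*(iv) If also $L/(\Gamma\sqrt n)\to\infty$, then $\max_{\mathcal T}|Z-\tilde Z|\to0$ in probability, so (iii) holds for $Z$ itself.*

*If $\Gamma$ is bounded, then so are $\sigma$ and $\tau$.*

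For bounded $\Gamma$, parts (i)–(iii) hold for every $L\to\infty$ with $L=o(n)$. By (i), the original statistic differs from $\tilde Z$ by an observable drift:
$$Z(t)=\tilde Z(t)+(1+o_P(1))\frac{\kappa(w)}{v(w)}\,\frac{\mu_L-\hat\mu}{\sqrt n}+o_P(1).\tag{4.1}$$

## 5. Type I error under CBP

Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the $1-\alpha$ quantile of $\max_{\mathcal T}Z$ under CBP.

**Theorem 5.1.**

*(a) Under the assumptions of Theorem 4.1, $\mathsf P(\max\tilde Z>z_\alpha)\to\alpha$. If also $L/(\Gamma\sqrt n)\to\infty$, then $\mathsf P(\max Z>z_\alpha)\to\alpha$.*

*(b) Assume Conditions 1–3 with $\Gamma$ bounded. Suppose that, for some $c>0$, at least $cn$ of the pairs $(i,i+1)$ are edges with probability tending to one. If $L=o(\sqrt n)$, and in particular if $L$ is fixed, then $\mathsf P(\max Z>z_\alpha)\to1$.*

*(c) There is a triangular array of real, stationary, 1-dependent sequences whose MST satisfies Conditions 1–3 with $\Gamma=4$, and for which $\liminf\mathsf P(\max Z>z_\alpha)>\alpha$ whenever $L=O(\sqrt n)$.*

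Hence, among block sizes $L=o(n)$, the original test is asymptotically exact for all models satisfying Conditions 1–3 with bounded $\Gamma$ if and only if $L/\sqrt n\to\infty$. Part (b) applies to Example 3.2, however small $\theta$ is.

The source of the threshold is simple. CBP breaks the sequence at $n/L$ places, and each break may separate two adjacent observations that form an edge. This raises the mean by order $n/L$, while the standard deviation has order $\sqrt n$. A related bias from temporal neighbors is familiar in dimension estimation (Theiler, 1986).

## 6. Discussion

### 6.1. Choice of $L$

For the original statistic, $L\asymp n^\gamma$ is valid under Conditions 1–3 for every $\gamma\in(1/2,1)$. For $\tilde Z$, every $\gamma\in(0,1)$ is valid, and the critical value is unchanged. Neither choice requires knowing $r$ or $\Delta$. If $L$ does not divide $n$, the results apply after discarding fewer than $L$ final observations.

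### 6.2. Scope of the results

The results are asymptotic, and they concern the null hypothesis with a deterministic $L$. The exponents 13 and 18 have not been optimized. Condition 2 excludes graphs whose fourth degree moment grows polynomially, some of which are covered by the permutation limit theorems cited in Section 1. We do not determine the null limit for such graphs under dependence.

## Appendix A. Proofs for theorems

### A.1. Preliminaries

Throughout, $n$ is large, and $C,c$ denote positive constants that do not depend on $n$. The degree of a set of nodes is the sum of their degrees. We extend $R_G$ and $\mu_{\mathcal P}(G)$ linearly to differences of graphs.

**Independence.** Consider intervals that are separated by at least $r$ indices. By induction, the observations on them can be coupled with independent copies, with failure probability at most $n\beta(r)\le n^{-12}$. Edge counts are $O(n^2)$, so this coupling changes their $L^4$ norms by $O(1/n)$. In particular, Condition 2 remains true with $2\Delta$. We treat such intervals as independent and absorb these errors into the stated bounds.

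**Deletion.** By Minkowski's inequality,
$$\big\|\,|G(S)\triangle G(S\setminus T)|\,\big\|_4\le\Delta|T|,\qquad \|\deg_{G(S)}(T)\|_4\le\Delta|T|.\tag{A.1}$$

**Interval exchange.** Let $\phi$ be a permutation of $[n]$ that is a translation on each of $q$ intervals partitioning $[n]$. Then the relabeled graph $\phi G$ can be coupled with a copy $G'$ of $G$ so that
$$\big\|\,|\phi G\triangle G'|\,\big\|_4\le Cq\Gamma.\tag{A.2}$$
To see this, delete the last $r$ indices of each interval, or the whole interval if it is shorter, and call the remaining set $S$. By independence and stationarity, $\phi(G(S))$ and $G(\phi S)$ have the same law. Now apply (A.1) to both.

**Permutation variance.** Let $W$ and $A$ be symmetric $N\times N$ matrices with zero diagonal, $N\ge4$. Let $d_a=\sum_bW_{ab}$, with average $\bar d$, and let $\bar W=\bar d/(N-1)$. For $a\ne b$, write
$$W_{ab}=\bar W+W^{(1)}_{ab}+W^{(2)}_{ab},\qquad W^{(1)}_{ab}=\frac{d_a+d_b-2\bar d}{N-2}.$$
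This decomposition is orthogonal for the norm $|W|^2=\sum_{a<b}W_{ab}^2$. Decompose $A$ in the same way.

For a uniform permutation $\phi$, the classical variance formula (Mantel, 1967) reads
$$\begin{aligned}\mathsf{Var}\sum_{a<b}W_{ab}A_{\phi(a)\phi(b)}&=\frac{|W^{(1)}|^2|A^{(1)}|^2}{N-1}+\frac{2|W^{(2)}|^2|A^{(2)}|^2}{N(N-3)}\\&\le C\,\frac{|A|^2}{N^2}\Big(\sum_ad_a^2+|W|^2\Big).\end{aligned}\tag{A.3}$$
The term $\sum d_a^2$ can be omitted if $A$ has constant row sums.

**A maximal inequality.** Put the indices of $W$ in uniformly random order, and let $H_a$ be the total weight between the first $a$ indices and the rest. If $\sum_b|W_{ab}|\le X_a$ for all $a$, then
$$\mathsf E\max_a\Big|H_a-\kappa(a/N)\frac N{N-1}\sum_{b<b'}W_{bb'}\Big|^2\le C\sum_aX_a^2.\tag{A.4}$$
Indeed, the subtracted term is $\mathsf EH_a$, and $H_a=\sum_{b\le a}d_b-2\sum_{b<b'\le a}W_{bb'}$. These two sums, divided by $a$ and by $\binom a2$, are reverse martingales. Doob's inequality and (A.3) give the bound for $a\ge N/2$, and reversing the order gives the rest.

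### A.2. Proof of Theorem 4.1

Decreasing $h$ if necessary, assume $h=n^{o(1)}$ and $h\le L$, while $h/\Gamma^{18}\to\infty$. The inequality $h\le L$ is needed only when $K=m$ below.

A *scheme* is specified by integers $K\ge4$ and $J\ge0$ with $h/2\le n/(2^JK)\le2h$. Its level $j\in\{0,\dots,J\}$ consists of $N_j=2^jK$ intervals, called blocks, of common length $s_j=\lfloor n/N_j\rfloor-r$.

- The blocks of level 0 are the first $s_0$ indices of the intervals of $\mathcal P_K$.
- Each block of level $j$ yields two blocks of level $j+1$, namely its first and its last $s_{j+1}$ indices.
- If $J\ge1$, we also allow $s_J$ to be reduced by one.

Each split removes between $r$ and $r+3$ indices. The blocks of a given level are therefore independent and identically distributed.

The $a$th block of level $j$ starts at $(a-1)n/N_j+O(\log n)$. Consequently, an arc of length $xn$ contains the first indices of
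$$N_j\{x+O(\eta_j)\}\ \text{ blocks},\qquad \eta_j=1/N_j+(\log n)/n.\tag{A.5}$$

Let $G_j$ be the graph built on the union of the blocks of level $j$. Let $\mu_j$ be $\mu_{\mathcal P}$ for the partition into these blocks; for $j=0$ we take $\mu_0=\mu_{\mathcal P_K}$. Write $N=N_J$ and $\ell=s_J$.

For $a\ne b$, let $W_{ab}$ count the edges of $G_J$ between blocks $a$ and $b$ of level $J$. With $d_a$ and $\bar d$ as above, define
$$\hat\sigma^2=\frac1n\sum_{a<b}W_{ab}^2,\qquad\hat\tau^2=\frac1n\sum_a(d_a-\bar d)^2 .$$
Let $\sigma^2$ and $\tau^2$ be their expectations under independent blocks.

For $x\in\{0,1/N,\dots,1\}$, put $\chi_a(x)=1\{a\le Nx\}-x$ and
$$B(x)=n^{-1/2}\sum_a(d_a-\bar d)\chi_a(x),\qquad V(x)=n^{-1/2}\sum_{a<b}W_{ab}\chi_a(x)\chi_b(x).$$
Interpolate both linearly, and set $Y(x)=(1-2x)B(x)-2V(x)$. Finally, let $\mathcal W_2$ denote the quadratic Wasserstein distance for the supremum norm.

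We use four lemmas, which are proved afterwards.

**Lemma A.1.** *For any sequence of schemes, both*
$$\Big\|\max_{t\le n}\big|R_{G_0}(t)-\kappa(w)\mu_0(G_0)-\sqrt n\,Y(w)\big|\Big\|_2\quad\text{and}\quad\|\mu_{\mathcal Q}(G_0)-\mu_0(G_0)\|_2$$
*are at most $C\sigma\sqrt{n/K}+o(\sqrt n)$. The second bound is uniform over the rotations $\mathcal Q$ of $\mathcal P_Q$, where $Q=\lfloor n^{1/20}\rfloor$.*

*Moreover, suppose $K=m$, let $D=G-G_0$, and let $\pi$ permute the intervals of $\mathcal P_m$ uniformly. Then*
$$\Big\|\max_t|R_{\pi D}(t)-\kappa(w)\mu_0(D)|\Big\|_2=o(\sqrt n).$$

**Lemma A.2.** *We have $\sigma\ge c$ and $\sigma^2+\tau^2\le C\Delta^2h$. Both $\hat\sigma^2-\sigma^2$ and $\hat\tau^2-\tau^2$ tend to zero in $L^2$. If a second scheme has the same $\ell$ and $0\le N-N'\le Nn^{-1/3}$, then its constants satisfy $\sigma'-\sigma\to0$ and $\tau'-\tau\to0$.*

**Lemma A.3.** *Let $K\to\infty$, and put*
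$$U=\Big(\frac B{1+\tau},\frac V{1+\sigma}\Big),\qquad U^\star=\Big(\frac{\tau\mathbb B}{1+\tau},\frac{\sigma\mathbb V}{1+\sigma}\Big).$$
*Let $U^\pi$ be $U$ computed after a uniform permutation $\pi$ of the blocks of level 0. Then*
$$\mathsf E\,\mathcal W_2^2\big(\mathcal L(U^\pi\mid\text{data}),\mathcal L(U^\star)\big)\to0,\qquad\mathcal W_2\big(\mathcal L(U),\mathcal L(U^\star)\big)\to0.$$

**Lemma A.4.** *For every $L$ with $m\ge8$, and for $\omega$ uniform and independent of the data,*
$$\|\mu(\omega)-\mu_L\|_2^2\le Cn\Gamma^2L^{-1/9}(1+L^2/n)^2.$$

We now deduce the theorem. Take $\sigma,\tau$ from the scheme with $K=m$ and the smallest $J$ for which $n/N\le h$. Since $v(w)\ge c(\sigma+\tau|1-2w|)$ on $\mathcal T$ and $\sigma\ge c$, the linear map taking $U$ to $-Y/v$ has bounded norm. It takes $U^\star$ to $Z^\star$. In particular, $\mathsf E\max|Z^\star|^2\le C$.

*Step 1: the centering.* Consider a scheme with $K\Gamma=o(\sqrt n)$, and call its first constant $\sigma'$. By (A.1), $\||G\triangle G_0|\|_4=o(\sqrt n)$. Lemma A.1, and (A.2) applied to a rotation, give
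$$\|\mu_{\mathcal P}(G)-\mu_{\mathcal P_Q}(G)\|_2\le C\sigma'\sqrt{n/K}+o(\sqrt n)$$
uniformly over the rotations $\mathcal P$ of $\mathcal P_K$. This applies to $\hat\mu$ in particular. Since $\sigma'=n^{o(1)}$, we obtain, whenever $K\Gamma=o(\sqrt n)$,
$$\|\mu_{\mathcal P}(G)-\hat\mu\|_2=\begin{cases}o(\sqrt n)&\text{if }K\ge n^{1/4},\\ o(\sigma\sqrt n)&\text{if }K=m.\end{cases}\tag{A.6}$$

It follows that, for every $L$ allowed in the theorem,
$$\|\mu(\omega)-\mu_L\|_2=o(\sigma\sqrt n).\tag{A.7}$$
For $L>n^{0.51}$ this is a consequence of (A.6). For smaller $L$, use Lemma A.4. Its bound is $O(n\Gamma^2L^{-1/9})$ when $L\le\sqrt n$, and $O(\Gamma^2n^{1-1/18+0.04})$ when $\sqrt n\le L\le n^{0.51}$. Both are $o(n)$.

*Step 2: the CBP law.* First take $\omega=0$. Permuting the blocks of level 0 preserves their joint law and the value of $\mu_0$. So the first and last assertions of Lemma A.1 give
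$$\Big\|\max_t\big|R_{\pi G}(t)-\kappa(w)\mu(0)-\sqrt n\,Y^\pi(w)\big|\Big\|_2=o(\sigma\sqrt n).$$
Consider the conditional law, given the data, of
$$\{\kappa(w)\mu(0)-R_{\pi G}(t)\}/(\sqrt n\,v(w)),\qquad t\in\mathcal T .$$
By Lemma A.3, its expected squared $\mathcal W_2$ distance from $\mathcal L(Z^\star)$ tends to zero.

Changing one edge of $G$ moves this conditional law by $O(n^{-1/2})$. By (A.2), the same conclusion therefore holds uniformly for every offset $\omega$, with $\mu(\omega)$ in place of $\mu(0)$. Convexity of $\mathcal W_2^2$ and (A.7) yield
$$\mathsf E\,\mathcal W_2^2\Big(\mathcal L_{\rm CBP}\Big(\frac{\kappa\mu_L-R_G}{\sqrt n\,v}\Big),\mathcal L(Z^\star)\Big)\to0.$$
The distance $\mathcal W_2$ bounds the differences of means and of standard deviations in all coordinates at once. This proves (i), and (ii) follows.

*Step 3: the law of the observed process.* If $m\le2n^{1/3}$, keep the same scheme. Otherwise choose $i\ge1$ with $n^{1/3}<m/2^i\le2n^{1/3}$, and take the scheme with $K=\lfloor m/2^i\rfloor$ and depth $J+i$. Its number $N'$ of final blocks satisfies
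$$0\le N-N'\le Nn^{-1/3},\qquad 0\le n/N'-n/N<1 .$$
Its final blocks thus have length $\ell$ or $\ell+1$, and we shorten them to $\ell$ if necessary. By Lemma A.2, its constants differ from $\sigma,\tau$ by $o(1)$.

In both cases $K\Gamma=o(\sqrt n)$. By Lemma A.1, (A.1) and (A.6), the process $Y$ of this scheme satisfies
$$\Big\|\max_t\big|R_G(t)-\kappa(w)\hat\mu-\sqrt n\,Y(w)\big|\Big\|_2=o(\sigma\sqrt n).$$
Lemma A.3 and (i) now give (iii). Part (iv) follows from (4.1) and the case $K=m$ of (A.6), averaged over $\omega$.

*Step 4: bounded $\Gamma$.* Suppose $\sigma+\tau\to\infty$ along a subsequence. Repeat the proof with $h$ replaced by $\min(h,\sigma+\tau)$. The new constants satisfy $\sigma'^2+\tau'^2\le C(\sigma+\tau)$. But both pairs satisfy the variance formula in (i) at the first point of $\mathcal T$, which is a contradiction. ∎

#### A.2.1. Proof for Lemma A.1

The main step is to show that rewired edges are spread out in time.

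**Claim.** *Let $S'\subset S\subset[n]$, where $S'$ is a union of $M$ disjoint intervals of length $s$, the ratio $s/r$ is large, and $|S\setminus S'|\le CMr$. For each of these intervals $I$, let $X(I)$ be its degree in $G(S)\triangle G(S')$. Then*
$$\frac1M\sum_I\mathsf EX(I)^2\le C\Gamma^2s^{8/9}.$$

Let $\bar X$ be the average of the $X(I)$. By (A.1), $\|\bar X\|_4\le C\Gamma$.

Fix two of the intervals, $I$ and $I'$, and put $q=\lceil(s/r)^{2/3}\rceil$. Inside each of them keep $q$ pieces of length $\lfloor(s-r)/q\rfloor-r$, with at least $r$ deleted indices on each side of every piece. The deleted set $T\subset I\cup I'$ has size at most $Cqr$.

Let $\tilde X$ denote degree in $G(S\setminus T)\triangle G(S'\setminus T)$. By (A.1), $X(I)$ differs from the sum of $\tilde X$ over the pieces of $I$ by at most $Cq\Gamma$ in $L^4$. The same holds for $I'$.

The $2q$ pieces are i.i.d. and independent of the other observations in $S\setminus T$. They belong to both $S\setminus T$ and $S'\setminus T$. Their values of $\tilde X$ are therefore exchangeable, and each has $L^4$ norm at most $C\Delta s/q$.

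Pair the pieces of $I$ with those of $I'$. The joint law of the $q$ differences is invariant under sign changes. Khintchine's and Minkowski's inequalities then give
$$\|X(I)-X(I')\|_4\le Cq\Gamma+C\Delta s/\sqrt q\le C\Gamma s^{2/3}.$$
Averaging over $I'$ shows that $\|X(I)\|_4\le C\Gamma s^{2/3}$.

Now let $X=X(I)$ for a uniformly chosen $I$. Since $\mathsf EX\le C\Gamma$, Hölder's inequality gives
$$\mathsf EX^2\le(\mathsf EX)^{2/3}(\mathsf EX^4)^{1/3}\le C\Gamma^2s^{8/9}.$$
This proves the claim.

*Summing over the scales.* For $0\le j<J$, put $D_j=G_j-G_{j+1}$. Let $X_{j,a}$ be the degree in $G_j\triangle G_{j+1}$ of block $a$ of level $j$, and let $\Xi_j=(\sum_aX_{j,a}^2)^{1/2}$.

All blocks of level $j$ are split in the same way. So the $X_{j,a}$, and the matrix of between-block weights of $D_j$, are exchangeable. Apply the claim to the blocks of level $j+1$, and (A.1) to the removed gaps. This gives $\mathsf EX_{j,a}^2\le C\Gamma^2s_j^{8/9}$. Since $s_j\ge2s_{j+1}$,
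$$\sum_{j<J}\|\Xi_j\|_2\le C\sqrt n\,\Gamma\sum_{j<J}s_j^{-1/18}\le C\sqrt n\,\Gamma h^{-1/18}=o(\sqrt n).\tag{A.8}$$
By the Cauchy–Schwarz inequality, we also have $\eta_j|\mu_j(D_j)|\le C\eta_j\sqrt{N_j}\,\Xi_j\le C\Xi_j$.

Moving $t$ to the end of the block that contains it changes $R_{D_j}(t)$ by at most $\Xi_j$. So exchangeability, (A.4) and (A.5) give
$$\Big\|\max_t|R_{D_j}(t)-\kappa(w)\mu_j(D_j)|\Big\|_2\le C\|\Xi_j\|_2.\tag{A.9}$$

The last assertion of the lemma follows in the same way. Apply the claim with $S=[n]$ and $S'$ the union of the blocks of level 0. Then apply (A.4) to the intervals of $\mathcal P_m$, conditionally on the data. The resulting bound is $C\sqrt n\,\Gamma L^{-1/18}$.

*The last level.* Let $d^*$ be the largest degree in $G_J$ of a block of level $J$. Then
$$\|d^*\|_4\le CN^{1/4}\Delta\ell\le n^{1/4+o(1)}.$$
Expanding the indicator that an edge is cut shows that the number of edges between the first $Nx$ blocks and the rest is exactly
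$$\kappa(x)\sum_{a<b}W_{ab}+\sqrt n\,Y(x).$$
This function of $x$ has Lipschitz constant $O(Nd^*)$. By (A.5),
$$\max_t\big|R_{G_J}(t)-\kappa(w)\mu_J(G_J)-\sqrt n\,Y(w)\big|\le Cd^*\log n .$$

Put $\lambda=\sum_{j<J}\mu_j(D_j)+\mu_J(G_J)$. Since $G_0=\sum_{j<J}D_j+G_J$, we conclude that
$$\Big\|\max_t\big|R_{G_0}(t)-\kappa(w)\lambda-\sqrt n\,Y(w)\big|\Big\|_2=o(\sqrt n).\tag{A.10}$$

*Comparing $\lambda$ with $\mu_0(G_0)$.* Under a uniform permutation of the blocks of level $j$, the variable $\mu_0(D_j)$ has mean exactly $\mu_j(D_j)$. By (A.3), its variance is at most $C\Xi_j^2$.

Likewise $\mu_0(G_J)$ has mean $\mu_J(G_J)$. Let $A$ indicate that two distinct final blocks lie in the same block of level 0. This matrix has constant row sums and $|A|^2\le N^2/K$, so the variance of $\mu_0(G_J)$ is at most $Cn\hat\sigma^2/K$. Hence
$$\|\mu_0(G_0)-\lambda\|_2\le C\sigma\sqrt{n/K}+o(\sqrt n).\tag{A.11}$$

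*Comparing $\lambda$ with $\mu_{\mathcal Q}(G_0)$.* Assign each block of level $j$ to the arc of $\mathcal Q$ that contains its first index. At most $Q$ blocks meet more than one arc. So this rounding changes $\mu_{\mathcal Q}(D_j)$ by at most $CQ\Gamma s_j^{4/9}$ in $L^2$. These errors sum to $O(\Gamma n^{1/20+4/9})=o(\sqrt n)$.

By (A.5), each arc receives a fraction $1/Q+O(\eta_j)$ of the blocks. The rounded statistic therefore has permutation mean $\mu_j(D_j)(1+O(\eta_j))$, and its permutation variance is at most $C\Xi_j^2$.

For $G_J$, the errors from rounding and from the mean are $O((Q+\log n)d^*)$. Apply (A.3) with $A$ the indicator of lying in the same arc. The variance is then at most $C\sum d_a^2/Q$, whose expectation is at most $n^{1+o(1)}/Q=o(n)$.

Thus $\|\mu_{\mathcal Q}(G_0)-\lambda\|_2=o(\sqrt n)$. Together with (A.10) and (A.11), this proves the lemma. ∎

#### A.2.2. Proof for Lemma A.2

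The upper bound follows from $\|d_a\|_4\le C\Delta\ell$.

For the lower bound, note that $W_{ab}^2\ge W_{ab}$, and that $\mathsf E|G\triangle G_J|\le CN\Gamma=o(n)$. Also $\ell\le2h$. We may have halved $h$ at the outset, so that Condition 3 holds with $2h$. An edge of $G_J$ longer than $2h$ joins different blocks, and hence $\sigma^2\ge c$.

Now take any collection of at least two final blocks, and delete one of them. The number $E$ of changed edges satisfies $\|E\|_4\le C\Delta\ell=n^{o(1)}$. Each of $\sum W_{ab}^2$ and $\sum(d_a-\bar d)^2$ changes by at most
$$CE(d^*+d^{**})+C\bar d^{\,2},$$
where $d^*$ and $d^{**}$ are the largest block degrees before and after the deletion. The $L^2$ norm of this bound is at most $n^{1/4+o(1)}$.

The Efron–Stein inequality states that $\mathsf{Var}F\le\sum_a\mathsf E(F-F_a)^2$ for a function $F$ of independent inputs, whenever $F_a$ does not depend on input $a$. It shows that the variances of $\hat\sigma^2$ and $\hat\tau^2$ are at most $n^{-1/2+o(1)}$.

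Finally, the final blocks of the second scheme have the same law as $N'$ final blocks of the first. Deleting $N-N'$ blocks one at a time changes $\sigma^2$ and $\tau^2$ by at most $n^{-1/3+1/4+o(1)}\to0$. ∎

#### A.2.3. Proof for Lemma A.3

Passing to subsequences, assume that $\sigma/(1+\sigma)$ and $\tau/(1+\tau)$ converge. We use the device of two independent permutations $\pi,\pi'$, due to Hoeffding (1952).

*Finite-dimensional distributions.* Fix finitely many points $x_l\in(0,1)$, and round them to multiples of $1/N$. Give each final block $a$ a color $\gamma_a$ that records, for every $l$ and for both permutations, whether the block lands among the first $Nx_l$ positions.

Let $p$ be the empirical distribution of the colors. Since $K\to\infty$, the hypergeometric variance bound shows that $p$ converges in probability to the color distribution of two independent uniform positions.

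The matrix $W$ is exchangeable and independent of $\pi,\pi'$. So, given $p$, we may take the colors to be in uniformly random order, independently of $W$. Any linear combination of the values of $U^\pi$ and $U^{\pi'}$ at the $x_l$ has the form
$$T(\gamma)=\frac{\sum_a(d_a-\bar d)f(\gamma_a)}{\sqrt n\,(1+\tau)}+\frac{\sum_{a<b}W_{ab}\,g(\gamma_a,\gamma_b)}{\sqrt n\,(1+\sigma)} .$$
Here $f$ and $g$ are bounded, $g$ is symmetric, and $f$ and every $g(\cdot,z)$ have mean zero under $p$.

Let $\gamma'$ be i.i.d. colors with law $p$. We obtain $\gamma$ by correcting $M$ of them, where $\mathsf EM\le C\sqrt N$, and then applying a common uniform permutation to both lists. Condition on $W$ and on the unordered list of pairs $(\gamma_a,\gamma'_a)$.

The first sum in $T$ equals $\sum_{a<b}(W_{ab}-\bar W)(f(\gamma_a)+f(\gamma_b))$. So (A.3) applies to both sums, and bounds the conditional variance of $T(\gamma)-T(\gamma')$ by $CM\sum d_a^2/(nN)$.

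The conditional mean is at most $Cn^{-1/2}N\bar d\,|\bar g(\gamma)-\bar g(\gamma')|$ in absolute value, where $\bar g$ averages $g$ over distinct pairs. Both averages are $O(1/N)$ in $L^2$, because $g$ is centered in each argument. Therefore $\|T(\gamma)-T(\gamma')\|_2\to0$.

Given $W$ and $p$, the terms of $T(\gamma')$ are centered and orthogonal, with total variance
$$\frac{\hat\tau^2}{(1+\tau)^2}\,\mathsf E_pf^2+\frac{\hat\sigma^2}{(1+\sigma)^2}\,\mathsf E_{p\otimes p}\,g^2 .$$
By Lemma A.2, this converges in $L^1$ to the variance of the same linear combination for two independent copies of the limit of $U^\star$.

We use the following consequence of Theorem 1 of Barbour, Karoński and Ruciński (1989). Suppose that centered variables with $|\zeta_i|\le b_i$ have a dependency graph, and that their sum has variance $s^2>0$. Then the standardized sum is within bounded Lipschitz distance
$$Cs^{-3}\sum_ib_i\Big(\sum_{j\sim i}b_j\Big)^2$$
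of $N(0,1)$, where $j\sim i$ includes $j=i$.

In our sum, two terms are adjacent when they share a block. The terms involving block $a$ have total bound $C(d_a+\bar d)/\sqrt n$. So the sum over $i$ above is at most $Cn^{-3/2}\sum d_a^3$, whose expectation is at most $n^{-1/2+o(1)}$. If the limiting variance is zero, convergence is immediate. Hence the finite-dimensional distributions of $(U^\pi,U^{\pi'})$ converge to those of two independent copies, and their second moments converge too.

*Tightness and uniform integrability.* The process $U^\pi$ has the same law as $U$. We use the martingales of Janson (2023) and Wu et al. (2026), and a tightness argument going back to Aldous (1989). Direct expansion gives
$$\sqrt n\,V(a/N)=\sum_{b<b'\le a}W^{(2)}_{bb'}+O(\bar d).$$
The last sum divided by $\binom a2$ is a reverse martingale, and so is $B(a/N)/a$.

Thus on $[1/2,1]$, up to an error that vanishes uniformly in $L^2$, each component of $U$ is a reverse martingale $\mathcal M$ times a deterministic factor. This factor is uniformly Lipschitz and bounded away from zero and infinity. For $e>0$, Doob's inequality gives
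$$\mathsf P\Big(\max_{[x,x+\delta]}|\mathcal M-\mathcal M(x+\delta)|>2e\Big)\le e^{-1}\,\mathsf E\big(|\mathcal M(x)-\mathcal M(x+\delta)|-e\big)_+ .$$
The right side converges to the same expression for a centered normal variable of variance $O(\delta)$. That limit is $o(\delta)$ uniformly in $x$. Summing over a grid of mesh $\delta$ proves tightness.

The variables $\mathcal M(1/2)^2$ are uniformly integrable, because their laws and their means converge to those of a squared normal variable. Split $\mathcal M(1/2)$ into a bounded part and a part that is small in $L^2$. Doob's $L^2$ inequality then shows that $\max\mathcal M^2$ is uniformly integrable. Reversing the order of the blocks handles $[0,1/2]$.

*Conclusion.* The pair $(U^\pi,U^{\pi'})$ converges weakly to two independent copies. So for every bounded Lipschitz $F$, the variable $\mathsf E\{F(U^\pi)\mid\text{data}\}$ has the correct limiting mean and vanishing variance. By separability, the conditional law converges weakly in probability. Uniform integrability of the squared supremum upgrades this to the stated $\mathcal W_2$ convergence. The assertion for $U$ follows by convexity. ∎

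#### A.2.4. Proof for Lemma A.4

Let $e(I,I')$ count the edges of $G$ between $I$ and $I'$. Let $\nu$ be the largest value of $\|e(I,I')\|_2$ over disjoint intervals of length at most $L$. We first bound $\nu$.

Put $q=\lceil L^{4/9}\rceil$, and cut $I'$ into at most $q$ pieces of length at most $u=\lceil L/q\rceil$. The complement of $I$ contains $M\asymp mq$ disjoint intervals $I_1,\dots,I_M$ of length $u$, with $M\ge q$. Write $e_a=e(I,I_a)$.

For any $q$-element set $\mathcal A\subset[M]$, some exchange of $O(q)$ intervals fixes $I$ and moves the pieces into the $I_a$, $a\in\mathcal A$. By (A.2),
$$\|e(I,I')\|_2\le Cq\Gamma+\Big\|\sum_{a\in\mathcal A}e_a\Big\|_2.$$
Squaring and averaging over $\mathcal A$ gives
$$\mathsf Ee(I,I')^2\le C\Big\{q^2\Gamma^2+\frac1m\mathsf E\sum_ae_a^2+\frac1{m^2}\mathsf E\Big(\sum_ae_a\Big)^2\Big\}.$$

By (A.1), $\|\sum e_a\|_4\le\Delta L$ and $\|e_a\|_4\le\Delta u$. Hölder's inequality yields
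$$\mathsf E\sum e_a^2\le\Big(\mathsf E\sum e_a\Big)^{2/3}\Big(\mathsf E\sum e_a^4\Big)^{1/3}\le C\Delta^2L^2m^{1/3}/q.$$
It follows that
$$\nu^2\le C\Gamma^2L^{8/9}(1+L/m)^2.\tag{A.12}$$

For an interval $I$ whose length is a multiple of $L$, define
$$F(I,\omega)=\sum_{\substack{(i,j)\in G;\ i,j\in I\\0<j-i<L}}\Big(1\{[i,j)\text{ meets }\omega+L\mathbb Z\}-\frac{j-i}L\Big).$$
For every graph, $F(I,\omega)$ averages to zero over $\omega$. Let $f(I)=\|F(I,\omega)\|_2$ with $\omega$ uniform. If $|I|=L$, then $F(I,\omega)$ is an edge count between two subintervals, centered over $\omega$. So $f(I)\le\nu$ in this case.

Now split $I$ into adjacent intervals $I_1,I_2$ whose lengths are multiples of $L$. Then $F(I,\omega)$ differs from $F(I_1,\omega)+F(I_2,\omega)$ by at most $\nu$ in $L^2$.

Rotate $I_2$ cyclically by $z\in\{0,\dots,L-1\}$, fixing all other indices. This leaves $F(I_1,\omega)$ unchanged. It turns $F(I_2,\omega)$ into $F(I_2,\omega-z)$, apart from the edges at the old and new junctions, which contribute at most $2\nu$ in $L^2$. By (A.2), for each fixed $\omega$ and $z$,
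$$\|F(I,\omega)\|_2\le\|F(I_1,\omega)+F(I_2,\omega-z)\|_2+C(\Gamma+\nu).$$
Take the root mean square over $\omega$ and $z$. The cross term vanishes, and we obtain
$$f(I)\le\sqrt{f(I_1)^2+f(I_2)^2}+C(\Gamma+\nu).$$

Bisect $[n]$ repeatedly, as evenly as possible, until all intervals have length $L$. By Minkowski's inequality, depth $i$ contributes at most $C2^{i/2}(\Gamma+\nu)$. There are $\lceil\log_2m\rceil$ depths, so $f([n])\le C\sqrt m\,(\Gamma+\nu)$.

Finally, $\frac{m-1}m(\mu(\omega)-\mu_L)$ differs from $F([n],\omega)$ only through edges between the first $L$ and the last $L$ indices. These contribute at most $\nu$ in $L^2$. The lemma now follows from (A.12). ∎

### A.3. Proof of Theorem 5.1

**(a)** Theorem 3 of Chernozhukov, Chetverikov and Kato (2015) states that the maximum $M$ of a centered Gaussian vector with unit variances satisfies
$$\sup_x\mathsf P(|M-x|\le e)\le4e(\mathsf EM+1).$$
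So the distribution functions $F_n$ of $\max Z^\star$ are uniformly Lipschitz. Parts (ii) and (iii) of Theorem 4.1 therefore give approximations of the maxima in Kolmogorov distance.

Hence $F_n(z_\alpha)\to1-\alpha$ in probability, and $F_n(\max\tilde Z)$ converges in law to a uniform variable. This proves the first assertion. The second follows in the same way from (iv).

**(b)** Choose $K\ge n^{1/4}$ with $K/L\to\infty$ and $K=o(\sqrt n)$. A uniform rotation of $\mathcal P_K$ separates $i$ and $j$ with probability at most $\min(\delta_{ij}K/n,1)$. Average the first case of (A.6), which does not involve $L$, over rotations. Since $\mathsf E|G|=O(n)$, we get
$$\hat\mu\le\sum_{(i,j)\in G}\min(\delta_{ij}K/n,1)+O_P(n/K)+o_P(\sqrt n).$$
Eventually $K/n\le1/(2L)$. Each edge then contributes at least as much to $\mu_L$ as to this sum, and each edge $(i,i+1)$ contributes at least $1/(2L)$ more. So, with probability tending to one,
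$$\mu_L-\hat\mu\ge cn/L.\tag{A.13}$$

By passing to subsequences, it suffices to treat $L\to\infty$ and $L$ bounded.

If $L\to\infty$, then $\sigma$ and $\tau$ are bounded and $z_\alpha=O_P(1)$. By (4.1) and (A.13), $\max Z\to\infty$ in probability.

Let $L$ be bounded. Lemmas A.1–A.3 with $K=\lfloor n^{1/3}\rfloor$ give $\max_t|R_G(t)-\kappa(w)\hat\mu|=o_P(n)$ for the observed sequence. For the resampled sequence, apply (A.4) to $G$ with $X_a$ the block degrees, and use Lemma A.4. This gives
$$\mathsf E\,\mathsf E_{\rm CBP}\max_t|R_G(t)-\kappa(w)\mu_L|^2=O(n).$$
So the resampled numerators of $Z$ are uniformly $O_P(\sqrt n)$. By (A.13), all observed numerators exceed $cn$ with probability tending to one.

On that event the smallest CBP standard deviation $s_{\min}$ over $\mathcal T$ is positive, because the observed order is itself a CBP. Then $\max Z\ge cn/s_{\min}$, while $z_\alpha\le O_P(\sqrt n)/s_{\min}$. This proves (b).

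**(c)** Let $\xi_i,\zeta_i$ be uniform on $[0,1]$ and let $b_i$ be Bernoulli$(1/2)$, all independent. Put
$$\mathbf y_i=\xi_{i+b_i}+n^{-3}\zeta_i.$$
This sequence is stationary and 1-dependent. An MST on the line has degrees at most two, so we may take $r=1$ and $\Delta=4$.

Call a maximal set of indices that share the same $\xi$ a cluster. Each cluster is a single index or a consecutive pair, and there are $n/4+o_P(n)$ pairs. Let $M\ge n/2$ be the number of clusters.

With probability $1-O(1/n)$, the $\xi$'s are more than $n^{-3}$ apart. The MST then consists of the edges inside the pairs and one edge between each two successive clusters. Given $(b_i)$, the order of the clusters by their $\xi$'s is uniform, so two given clusters are successive with probability $2/M$. Condition 3 follows, as does the hypothesis of (b). Passing to subsequences, it remains to treat $L\asymp\sqrt n$.

With $K=\lfloor n^{1/3}\rfloor$, write $\mu_L-\hat\mu=\sum_{(i,j)\in G}\psi(i,j)$, where
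$$\psi(i,j)=\frac m{m-1}\min(\delta_{ij}/L,1)-\frac K{K-1}1\{\mathcal P_K\text{ separates }i,j\}.$$
Both terms have row sums $n+O(1)$. So $\psi$ has bounded entries, zero diagonal and row sums $O(1)$. Its mean square is $O(1/K)$.

The edges inside pairs contribute $(1+o_P(1))\,n/(4L)$.

In each remaining edge, replace the endpoints by the first indices of their clusters. This changes the first term of $\psi$ by $O(1/L)$ on $O_P(L)$ edges, and the second term on $O(K)$ edges. The resulting sum runs over a uniformly random path through the clusters. By (A.3), its variance given $(b_i)$ is $O(n/K)$.

Its conditional mean is $M^{-1}\sum_{i,j}u_iu_j\psi(i,j)$, where $u_i$ indicates that $i$ starts a cluster. For $i\ge2$, the $u_i$ are 1-dependent with mean $3/4$. By the bound on the row sums, centering the $u_i$ changes the double sum by $O(n)$. By 1-dependence, the centered double sum has second moment $O(n^2)$. So the conditional mean is $O_P(1)$, and
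$$\mu_L-\hat\mu=\frac n{4L}+o_P(\sqrt n).$$

By (4.1), $\max Z\ge\max\tilde Z+c$ with probability tending to one. Along a further subsequence, $\sigma$ and $\tau$ converge, and $\max Z^\star$ converges in law to the maximum $M^\star$ of a continuous Gaussian process.

The law of $M^\star$ has no atoms, by the bound used in (a). Its support is an interval, because the support of a centered Gaussian measure is a linear space. So $z_\alpha$ converges in probability to the unique $1-\alpha$ quantile $z^\star$ of $M^\star$. The limit inferior of the rejection probability is at least $\mathsf P(M^\star>z^\star-c)$, which exceeds $\alpha$. ∎

### A.4. Proof of Proposition 3.1

Define the graph to be empty when there are ties. Then $|G(S)|\le k|S|$ always.

**(a)** Let $S'=S\setminus\{i\}$. We show that every edge of $G(S)$ inside $S'$ belongs to $G(S')$, and that at most $\deg(i)$ new edges appear.

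For the $k$-NNG this is immediate, because only the nodes that had chosen $i$ choose a new neighbor.

For the $k$-MST, let $F(E)$ be the minimum spanning forest of an edge set $E$. An edge of $E$ is omitted from $F(E)$ exactly when lighter edges of $E$ connect its endpoints. Hence $E'\subset E$ implies
$$E'\setminus F(E')\subset E\setminus F(E),\qquad|F(E')|\le|F(E)|.$$
Iterate this $k$ times, starting from the complete graphs on $S'$ and $S$. We find that edges inside $S'$ are retained and that $|G(S')|\le|G(S)|$, which proves both assertions.

**(b)** In $\mathbb R^d$, cover the directions at a node by $C_d$ cones of angular diameter less than $\pi/3$. Of two points in one cone, the farther one is closer to the other point than to the apex. So at most $k$ points in a cone choose the apex as a neighbor, and the $k$-NNG has bounded degrees.

For the $k$-MST, let $D_j$ bound the degrees in the union of the first $j$ forests, with $D_0=0$. Consider the neighbors of a node in forest $j$ that lie in one cone. By the criterion in (a), the farthest of them must be joined to all the others in earlier forests. Thus we may take $D_j=D_{j-1}+C_d(D_{j-1}+1)$.

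In the second case, fix $j\in S$ and put $s=|S|$. Let $U_i$ be the common distribution function of $\rho(x,\mathbf y_1)$, evaluated at $\rho(\mathbf y_i,\mathbf y_j)$.

Given $i_1,\dots,i_4$, the set $S$ contains at least $s/(r+1)-C$ observations that are independent of each other and of those at $j,i_1,\dots,i_4$. Suppose all four nodes choose $j$, and consider the one with the largest $U_i$. Fewer than $k$ of these independent observations fall in the ball of probability $U_i$ around it. Conditionally on the five observations, this has probability at most $C\exp(-cs\max_lU_{i_l})$. Therefore
$$\mathsf E(\text{in-degree of }j)^4\le C\,\mathsf E\Big(\sum_{i\in S\setminus\{j\}}e^{-csU_i/4}\Big)^4.$$

At most $2r$ terms have $|i-j|\le r$. Split the others into residue classes modulo $r+1$. Within a class the $U_i$ are independent and uniform. So the terms in a class are independent, lie in $[0,1]$, and have total mean $O(1)$. The fourth moment is thus bounded, and (a) applies.

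**(c)** Take $h=\Gamma^{18}\log n$. Every node has degree at least $k$, so $|G|\ge kn/2$ almost surely.

Given $i\ne j$, choose a set $S\ni i,j$ with $|S|\ge cn/r$ in which all pairs other than $(i,j)$ are more than $r$ apart. By the proof of (a), $(i,j)\in G$ implies $(i,j)\in G(S)$. For i.i.d. observations, the latter event has probability at most $k|S|/\binom{|S|}2\le Cr/n$.

Hence $\mathsf P((i,j)\in G)\le Cr/n$ when $|i-j|>r$. The expected number of edges with $r<|i-j|\le h$ is therefore $O(rh)=o(n)$. At most $rn$ edges have $|i-j|\le r$, which settles the case $k>2r$.

Under the density assumption, the Cauchy–Schwarz inequality gives $\mathsf P((i,j)\in G)\le C\sqrt{r/n}$ also for $|i-j|\le r$. The expected number of such edges is then $O(r^{3/2}\sqrt n)=o(n)$, and Condition 3 follows. ∎
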